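# Gaussian Noise Is Asymptotically Least Favorable for Global Testing of a Sub-Gaussian Mean When $\log p=o(n)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal tests of the global null hypothesis $\theta=0$ are usually derived in the Gaussian sequence model and then extended to non-Gaussian, dependent data one statistic at a time. This paper proves a transfer theorem for all tests. We observe $n$ i.i.d. vectors in $\mathbb R^p$ with mean $\theta$ and sub-Gaussian noise, whose variance proxy is one under the null hypothesis and bounded under the alternative. The noise law and the dependence among coordinates are unknown. Fix $\alpha,\varepsilon\in(0,1)$ and let $\log p=o(n)$. For every level-$\alpha$ test designed for $(1-\varepsilon)n$ observations from $\mathcal N(\theta,I_p)$, there is a level-$\alpha$ test on the actual data whose power is at least as large, up to $o(1)$, uniformly in $\theta$ and in the noise law. Hence every sharp Gaussian detection boundary for this null is also the minimax boundary for sub-Gaussian data. The condition $\log p=o(n)$ cannot be weakened. The proof rests on an information inequality in which each observation is exchanged for an exponentially distributed amount of Gaussian observation time. A version for covariance testing holds for centered data, independent sub-Gaussian coordinates under the null, and linear-model alternatives whose off-diagonal part has small operator norm. The tests are obtained by a minimax argument, and no efficient algorithm is claimed.

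## 1. Introduction

**Motivation.** Many problems in large-scale inference ask whether a long vector $\theta$ of means, covariances or scores is zero. For the Gaussian model $Z\sim\mathcal N(\theta,I_p/n)$ the theory is detailed. Sharp detection boundaries are known for dense signals, sparse signals, $\ell_q$-bodies and submatrices [3, 12, 18, 19]. In applications the noise is not Gaussian, its coordinates are dependent in an unknown way, and $p$ is much larger than $n$. We ask how much of the Gaussian power remains available.

Inserting the sample mean $\bar x$ into a Gaussian test does not answer the question. Let $g\sim\mathcal N(0,I_p)$.

- If the noise is $g/\sqrt2$, the chi-square test calibrated for unit variance needs $n|\theta|^2$ of order $p$ instead of $\sqrt p$. Less noise has destroyed its power.
- If the noise is $g$ multiplied by an independent fair $\{0,1\}$ coin, the null fluctuations of $n|\bar x|^2$ are of order $p/\sqrt n$ when $p\gg n$. Gaussian noise with bounded covariance gives fluctuations $O(\sqrt p)$.

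He, Xu, Wu and Pan [16] construct unbiased U-statistics $\mathcal U(a)$ for the power sums $\sum_j\theta_j^a$ and combine them with a maximum-type statistic. Their aim is a test with high power whatever the shape of the alternative. For mean testing, each observation enters $\mathcal U(a)$ linearly. Its expectation therefore depends only on $\theta$, and its null variance only on the covariance matrix. Neither example above troubles $\mathcal U(2)$. This raises the question of whether such a correction is special to power sums, or whether *every* Gaussian test has a counterpart that works for unknown noise.

**Exchanging Observations for Gaussian Time.** We show that every Gaussian test has one. Put a prior on the alternative, and consider an observer who sees $k$ data points together with the path $Z_s=s\theta+B_s$, $s\le t$, where $B$ is a Brownian motion. Let $\Phi_k(t)$ be this observer's Kullback–Leibler divergence between the alternative and the null. Using one more data point, and using it only linearly, gives
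$$\Phi_{k+1}\ge \Phi_k+\Phi_k'. \tag{1.1}$$
The right side need not be close to $\Phi_k(t+1)$, because the posterior can change abruptly when $p\gg n$. However, the operator $1+d/dt$ has a positive inverse, which averages over an exponential delay. Inverting it $n$ times compares $n$ data points with a Gamma-distributed amount of Gaussian time. The dimension enters only through a factor multiplying an exponentially small tail probability.

As in [16], the argument applies to a vector of unbiased kernels.

*Example 1.* In one-sample mean testing the kernel is the observation $x_i$. For two independent samples of equal size it is $(x_i-x_i')/\sqrt2$.

*Example 2.* In testing that a centered vector has diagonal covariance, the kernel is $(x_{ij}x_{ik})_{j<k}$. See Section 3.2.

*Example 3.* In testing that all coefficients of a logistic regression vanish, the kernel is the score $(2Y_i-1)x_i$. Suppose the covariates are centered and sub-Gaussian with variance proxy one. Then the score has variance proxy one under the null, and at most a universal constant under any alternative. Theorem 2.1 applies directly.

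**Related Literature.** Results for non-Gaussian data have mostly concerned particular statistics:

- sums of squares [1, 5];
- maxima, through Gaussian approximation on rectangles [7];
- power sums of fixed order [16] and of growing order [25];
- higher criticism and thresholding [4, 6, 9, 23, 28], under independence or mixing conditions.

Within sequence models, Kock and Preinerstorfer [21] construct one test that dominates all $\ell_q$-norm tests in terms of consistency.

Comparisons that cover whole classes of tests have relied on convexity or on a known noise law. Talagrand's comparison theorem [27] controls convex acceptance regions under sub-Gaussian noise, with the loss of a constant factor. Affine detectors handle convex hypotheses [20]. Lou, Bresler and Pananjady [22] transform certain known noise distributions into others, including the Gaussian. With a single observation, unknown sub-Gaussian noise can give worse rates than Gaussian noise [8], so replication matters. We know of no earlier comparison of full power functions that allows arbitrary dependence and dimension up to $e^{o(n)}$.

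Several of our tools are classical. The derivative of $\Phi_k$ is given by Duncan's identity [11]; see also [15]. The posterior process is the one used in stochastic localization [13]. Replacing one observation channel by another in small steps is Lindeberg's method, used for Bayesian inference problems in [10]. Conditioning away large values of a likelihood ratio is familiar from [18, 19].

**Our Contributions.** Theorem 2.1 shows that the power function of any Gaussian test of $\theta=0$ can be matched, at every $\theta$ at once and under every noise law with the stated variance proxy. For large $n$, the cost is a fraction $\varepsilon$ of the sample and an arbitrarily small loss of power, provided $\log p\le\varepsilon^2n/256$. Theorem 2.2 shows that a fixed fraction must be lost once $\log p$ is of order $n$. Theorem 2.3 is the finite-sample information inequality behind the result.

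Section 2 treats mean testing. Section 3 extends the result to kernels that are sub-Gaussian only on a convex set of directions, and applies it to covariance testing. Section 4 discusses limitations. All proofs are in the Supplement.

## 2. Motivating Example: One-Sample Mean Testing

Let $x_1,\dots,x_n$ be i.i.d. with law $P$ on $\mathbb R^p$ and mean $\theta$. We test $H_0:\theta=0$. A test is a Borel function with values in $[0,1]$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The letter $g$ denotes a standard Gaussian vector.

Let $\mathcal P_K(\theta)$ be the set of laws with mean $\theta$ such that
$$\mathrm E\,e^{\langle u,x-\theta\rangle}\le e^{K^2|u|^2/2}\qquad\text{for all }u\in\mathbb R^p. \tag{2.1}$$

**Condition 2.1** (Null distribution). $P\in\mathcal P_1(0)$.

**Condition 2.2** (Alternative distribution). $P\in\mathcal P_K(\theta)$, for a fixed $K\ge1$.

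The class $\mathcal P_1(\theta)$ contains $\mathcal N(\theta,\Sigma)$ for every $\Sigma\preceq I_p$. It contains all laws with mean $\theta$ and independent coordinates in $[-1,1]$. It is closed under rotating the noise and under taking mixtures. No ordering, mixing rate or symmetry is assumed, and the noise law may depend on $\theta$.

### 2.1. Matching the Gaussian Power Function

For a test $\varphi$ on $\mathbb R^p$ and $t>0$, define
$$\beta_{\varphi,t}(\theta)=\mathrm E\,\varphi(\theta+t^{-1/2}g).$$
For integer $t$, sufficiency shows that these are exactly the power functions available from $t$ observations of $\mathcal N(\theta,I_p)$.

**Theorem 2.1.** *Let $\alpha,\varepsilon,\delta\in(0,1)$ and $K\ge1$. There is $n_0=n_0(\alpha,\varepsilon,\delta,K)$ with the following property. Suppose that*
$$n\ge n_0,\qquad \log p\le\varepsilon^2n/256,\qquad t=(1-\varepsilon)n.$$
*For every test $\varphi$ with $\beta_{\varphi,t}(0)\le\alpha$, there is a test $\psi(x_1,\dots,x_n)$ such that*
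$$\mathrm E_P\psi\le\alpha\quad\text{for all }P\in\mathcal P_1(0), \tag{2.2}$$
$$\mathrm E_P\psi\ge\beta_{\varphi,t}(\theta)-\delta\quad\text{for all }\theta\in\mathbb R^p\text{ and }P\in\mathcal P_K(\theta). \tag{2.3}$$

The test $\psi$ depends on $\varphi$ but not on $\theta$ or $P$. Any adaptivity of $\varphi$ over a family of alternatives is therefore inherited. The constant $K$ affects $n_0$ only, and not the effective sample size $t$.

**Remark 2.1.** If the null exponent in (2.1) is $u^\intercal Vu/2$ for a known positive definite matrix $V$, apply the theorem to $V^{-1/2}x_i$. The benchmark is then $\mathcal N(\theta,V/t)$.

The next theorem shows that the range of dimensions is the largest possible.

**Theorem 2.2.** *Fix $c\in(0,1]$, put $\varepsilon=c/32$, and let $n\to\infty$ with $\log p\ge cn$. Let $P_\theta\in\mathcal P_1(\theta)$ have independent $\pm1$ coordinates with mean vector $\theta$. There are sets $\Theta_n\subset[0,1/2]^p$ and tests $\varphi_n$ such that*
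$$\beta_{\varphi_n,(1-\varepsilon)n}(0)\to0,\qquad \inf_{\theta\in\Theta_n}\beta_{\varphi_n,(1-\varepsilon)n}(\theta)\to1,$$
*whereas every sequence of tests $\psi_n(x_1,\dots,x_n)$ satisfies*
$$\inf_{\theta\in\Theta_n}\mathrm E_{P_\theta}\psi_n\le \mathrm E_{P_0}\psi_n+o(1).$$

Consider a sequence $p=p_n$. By Theorems 2.1 and 2.2, the conclusion (2.2)–(2.3) eventually holds for all fixed $\alpha,\varepsilon,\delta$ if and only if $\log p=o(n)$.

### 2.2. Power Analysis

Fix $\alpha$ and $K$. For $\Theta\subset\mathbb R^p$, let $\pi^{G}_t(\Theta)$ be the supremum of $\inf_{\theta\in\Theta}\beta_{\varphi,t}(\theta)$ over Gaussian tests of level $\alpha$. Let $\pi_n(\Theta)$ be the corresponding maximin power under Conditions 2.1 and 2.2.

**Corollary 2.1.** *Under the assumptions of Theorem 2.1, every nonempty $\Theta\subset\mathbb R^p$ satisfies*
$$\pi^G_{(1-\varepsilon)n}(\Theta)-\delta\le\pi_n(\Theta)\le\pi^G_n(\Theta).$$

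The first inequality is Theorem 2.1. The second holds because $\mathcal N(\theta,I_p)\in\mathcal P_1(\theta)$.

Call a sequence of alternative sets *detectable* if the minimax sum of the two error probabilities tends to $0$, and *undetectable* if it tends to $1$.

**Corollary 2.2.** *Let $\log p=o(n)$. Suppose that in the model $\mathcal N(\theta,I_p)$ the sets $a\Theta_n$ are detectable for every fixed $a>1$ and undetectable for every fixed $a\in(0,1)$. Then, with $n$ observations under Conditions 2.1 and 2.2, the same is true of the sets $an^{-1/2}\Theta_n$.*

For $a>1$, choose $\varepsilon$ with $a\sqrt{1-\varepsilon}>1$ and apply Theorem 2.1 with arbitrarily small $\alpha$ and $\delta$. For $a<1$, use the Gaussian submodel.

For example, suppose that $p\to\infty$ and that $\theta$ has $\lfloor p^{1-\gamma}\rfloor$ nonzero entries, each equal to $(2\varrho\log p/n)^{1/2}$. The Gaussian boundary [12, 18] is
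$$\varrho^*(\gamma)=\begin{cases}\gamma-1/2,&1/2<\gamma\le3/4,\\(1-\sqrt{1-\gamma})^2,&3/4<\gamma<1.\end{cases} \tag{2.4}$$
By Corollary 2.2, this is the minimax boundary under Conditions 2.1 and 2.2 whenever $\log p=o(n)$. The corollary applies equally to structured alternatives such as those in [3]. Theorem 2.1 also covers the regime in which the limiting power lies strictly between $\alpha$ and $1$.

### 2.3. An Information Inequality

Let $\Gamma_n$ be a sum of $n$ independent standard exponential variables.

**Theorem 2.3.** *Let $\Pi_0$ be a prior on $\mathcal P_1(0)$. Let $\Pi_1$ be a prior on laws $P$ with a finite mean, and suppose that the induced law $\pi$ of the mean has bounded support. Put $M_j=\int P^{\otimes n}\,d\Pi_j(P)$. For all $n$, $p$ and $t>0$,*
$$\mathrm{KL}(M_1\|M_0)\ge \mathrm{KL}\big(\pi*\mathcal N(0,I_p/t)\,\big\|\,\mathcal N(0,I_p/t)\big)-\tfrac12\,\mathrm E_\pi|\theta|^2\;\mathrm E(t-\Gamma_n)_+ .$$

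No tail assumption is made under the alternative, and the dimension does not appear. For $t=(1-\varepsilon)n$ we have $\mathrm E(t-\Gamma_n)_+\le ne^{-\varepsilon^2n/2}$.

A large divergence can be caused by rare events, so Theorem 2.3 does not by itself give a powerful test. The proof of Theorem 2.1 therefore uses the exchange twice. The first use shows that, apart from alternatives that the data detect outright, the posterior second moment of $\theta$ stays small. The second use exploits this fact to compare the error probabilities themselves.

## 3. Other High-Dimensional Examples

### 3.1. Kernels With a Restricted Exponential Moment Bound

Products of sub-Gaussian variables are generally not sub-Gaussian. The argument, however, needs (2.1) only on a convex set containing the alternatives.

**Condition 3.1.** The set $\mathcal D\subset\mathbb R^d$ is closed, convex and symmetric about $0$, and it contains the Euclidean ball of radius $r>0$.

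Let $\mathcal P_K(\theta;\mathcal D)$ be the set of laws on $\mathbb R^d$ with mean $\theta$ that satisfy (2.1) for all $u\in\mathcal D$.

**Theorem 3.1.** *Let $\alpha,\varepsilon,\delta\in(0,1)$, $K\ge1$ and $r>0$. There is $n_0=n_0(\alpha,\varepsilon,\delta,K,r)$ with the following property. Assume Condition 3.1, $n\ge n_0$ and $\log d\le\varepsilon^2n/256$, and put $t=(1-\varepsilon)n$. For every test $\varphi$ on $\mathbb R^d$ with $\beta_{\varphi,t}(0)\le\alpha$, there is a test $\psi(x_1,\dots,x_n)$ such that*
$$\mathrm E_P\psi\le\alpha\quad\text{for all }P\in\mathcal P_1(0;\mathcal D),$$
$$\mathrm E_P\psi\ge\beta_{\varphi,t}(\theta)-\delta\quad\text{for all }\theta\in\mathcal D\text{ and }P\in\mathcal P_K(\theta;\mathcal D).$$

Theorem 2.1 is the case $\mathcal D=\mathbb R^p$, $r=1$.

### 3.2. One-Sample Covariance Testing

Let $x\in\mathbb R^p$, $p\ge2$, be centered with covariance $\Sigma=(\sigma_{jk})$. Put $d=\binom p2$ and $\theta=(\sigma_{jk})_{j<k}\in\mathbb R^d$. Call a centered real variable $z$ *$K$-sub-Gaussian* if $\mathrm Ee^{sz}\le e^{K^2s^2/2}$ for all $s$.

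**Condition 3.2** (Null distribution). The coordinates of $x$ are independent, centered and $K$-sub-Gaussian, with variances at most one.

**Condition 3.3** (Alternative distribution). We have $x=\Xi z$, where $\|\Xi\|\le K$ and $z$ has independent, centered, $K$-sub-Gaussian coordinates. Moreover, $\|\Sigma-\operatorname{diag}\Sigma\|\le r$.

**Theorem 3.2.** *Let $\alpha,\varepsilon,\delta\in(0,1)$ and $K\ge1$. There are $r=r(\varepsilon,K)>0$ and $n_0=n_0(\alpha,\varepsilon,\delta,K)$ with the following property. Let $n\ge n_0$, $\log p\le\varepsilon^2n/2048$ and $t=(1-\varepsilon)n$. For every test $\varphi$ on $\mathbb R^d$ with $\beta_{\varphi,t}(0)\le\alpha$, there is a test based on $x_1,\dots,x_n$ that has size at most $\alpha$ under Condition 3.2 and power at least $\beta_{\varphi,t}(\theta)-\delta$ under Condition 3.3.*

Here the benchmark is set by the variances, and not by $K$. The data contain only $np$ numbers. For testing, they are nevertheless asymptotically as useful as $\binom p2$ independent observations $\mathcal N(\sigma_{jk},1/n)$.

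In particular, the boundary (2.4), with $d$ in place of $p$, is attained for all $\gamma\in(1/2,1)$ under Conditions 3.2 and 3.3 whenever $\log p=o(n)$. Under different assumptions, the multilevel thresholding test of [6] attains it over part of this range. Theorem 3.2 is a one-sided comparison: we do not claim that the benchmark is unbeatable for every covariance alternative.

## 4. Discussion

When $\log p=o(n)$, unknown dependence and non-Gaussianity within a sub-Gaussian class cost a vanishing fraction of the sample in global mean testing, for every set of alternatives. The results have four limitations.

First, the tests are shown to exist. The U-statistics of [16] are explicit and fast, and we do not know whether every efficiently computable Gaussian test has an efficiently computable counterpart.

Second, the null hypothesis fixes $\theta$. Inequality (1.1) uses this, and the comparison for general composite hypotheses about $\theta$ remains open.

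Third, the benchmark in Theorem 2.1 is set by a known variance proxy, which can exceed the variance. The result is sharp over the class, but not necessarily for each of its members.

Fourth, the fraction of the sample that must be given up lies between orders $(\log p)/n$ and $\{(\log p)/n\}^{1/2}$ when $(\log p)/n$ is a small constant. We have not determined its exact order.

---

# Supplement

Section A proves the theorems from five lemmas, and Section B proves the lemmas.

## A. Proofs of the Main Results

### A.1. Notation and Two Basic Lemmas

Let $\Gamma_1,\Gamma_2,\dots$ be the partial sums of independent standard exponential variables. Since $e^s/(1+s)\le e^{s^2/2}$ for $s\ge0$, Chernoff's bound gives
$$\Pr(\Gamma_j\le j-\varepsilon n)\le e^{-\varepsilon^2n/2},\qquad 1\le j\le n. \tag{A.1}$$

**Lemma A.1.** *Let $h>0$. Let $f_0,\dots,f_N$ be locally absolutely continuous on $[0,\infty)$. Let $e_0,\dots,e_{N-1}\ge0$ be measurable, and set them equal to zero on $(-\infty,0]$. Suppose that for each $k<N$,*
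$$f_k(0)\le f_{k+1}(0)\qquad\text{and}\qquad f_k+hf_k'\le f_{k+1}+e_k\quad\text{a.e.}$$
*Then, for all $t\ge0$,*
$$f_0(t)\le \mathrm Ef_N\big((t-h\Gamma_N)_+\big)+\sum_{k<N}\mathrm E\,e_k(t-h\Gamma_{k+1}).$$

Assume Condition 3.1. Let $\Pi_0$ be a prior on $\mathcal P_1(0;\mathcal D)$. Let $\Pi_1$ be a prior on laws whose means lie in a bounded subset of $\mathcal D$. We define two probability measures.

- Under $\mathbb P_1$, draw $P\sim\Pi_1$ and let $\theta$ be its mean. Draw $x_1,\dots,x_n$ i.i.d. from $P$. Set $Z_t=t\theta+B_t$, where $B$ is an independent standard Brownian motion in $\mathbb R^d$.
- Under $\mathbb P_0$, do the same with $\Pi_0$, so that $Z=B$.

The expectations are $\mathbb E_1$ and $\mathbb E_0$. The laws of $(x_1,\dots,x_n)$ are $M_1$ and $M_0$. Put
$$\mathcal F_{t,k}=\sigma(Z_s,\,s\le t;\ x_1,\dots,x_k),\qquad \mathcal G_k=\sigma(P,B,x_1,\dots,x_k).$$
Then $\mathcal F_{t,k}\subset\mathcal G_k$, and $x_{k+1}$ has conditional law $P$ given $\mathcal G_k$. Under $\mathbb P_0$, the conditional law of $x_{k+1}$ given $\mathcal F_{t,k}$ is a mixture of null laws. It therefore belongs to $\mathcal P_1(0;\mathcal D)$.

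Let $\mathbb Q=\mathbb P_1(\,\cdot\mid S)$, where $S$ is an event of positive probability determined by $x_1,\dots,x_n$. Let $m_{t,k}$ and $\mathrm{Cov}_{t,k}$ be the conditional mean and covariance of $\theta$ given $\mathcal F_{t,k}$ under $\mathbb Q$. Define
$$\Phi_k(t)=\mathrm{KL}\big(\mathbb Q|_{\mathcal F_{t,k}}\,\big\|\,\mathbb P_0|_{\mathcal F_{t,k}}\big),\qquad V_k(t)=\mathbb E_{\mathbb Q}|m_{t,k}|^2 .$$

**Lemma A.2.** *Suppose that $\Phi_n(0)<\infty$. Then, for $k\le n$,*
$$\Phi_k'(t)=\tfrac12V_k(t),\qquad V_k'(t)=\mathbb E_{\mathbb Q}\|\mathrm{Cov}_{t,k}\|_F^2 . \tag{A.2}$$
*For $k<n$ and $t\ge0$,*
$$\Phi_{k+1}(t)\ge\Phi_k(t)+\Phi_k'(t)+\mathbb E_{\mathbb Q}\langle m_{t,k},x_{k+1}-\theta\rangle. \tag{A.3}$$

### A.2. Proof of Theorem 2.3

We may assume that $\mathrm{KL}(M_1\|M_0)<\infty$. Take $\mathcal D=\mathbb R^p$ and $\mathbb Q=\mathbb P_1$. The last term in (A.3) then vanishes, by conditioning on $\mathcal G_k$.

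Apply Lemma A.1 with $f_k=\Phi_k$, $h=1$ and $e_k=0$. Since $\Phi_n'\le\frac12\mathrm E_\pi|\theta|^2$, we get
$$\Phi_0(t)\le\mathrm E\,\Phi_n\big((t-\Gamma_n)_+\big)\le\Phi_n(0)+\tfrac12\mathrm E_\pi|\theta|^2\,\mathrm E(t-\Gamma_n)_+ .$$
Here $\Phi_n(0)=\mathrm{KL}(M_1\|M_0)$. The statistic $Z_t/t$ is sufficient for $\mathcal F_{t,0}$, so $\Phi_0(t)$ is the Gaussian divergence in the theorem. $\square$

### A.3. Comparison of Bayes Risks

In this section and in Sections B.3 and B.4, fix $\varepsilon\in(0,1/8)$, $\delta\in(0,1/2)$, $K\ge1$ and $r>0$. Constants $C$, and the meaning of "$n$ large", depend only on these four numbers. Put
$$\mathcal H_0=\mathcal P_1(0;\mathcal D),\qquad \mathcal H_1=\bigcup\big\{\mathcal P_K(\theta;\mathcal D):\theta\in\mathcal D,\ |\theta|^2\le d\big\}.$$
Expanding (2.1) at $u=0$, and also evaluating it on the sphere of radius $r$, shows that every $P\in\mathcal P_K(\theta;\mathcal D)$ satisfies
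$$\mathrm E_P\langle u,x-\theta\rangle^2\le K^2|u|^2,\qquad \mathrm E_P|\langle u,x-\theta\rangle|^3\le C|u|^3\qquad(u\in\mathbb R^d). \tag{A.4}$$
For null laws this holds with $K=1$.

**Proposition A.1.** *Assume Condition 3.1. Let $n$ be large and $\log d\le\varepsilon^2n/4$. Let $\Pi_0,\Pi_1$ be priors on $\mathcal H_0,\mathcal H_1$, and let $\lambda\in[\delta,1/\delta]$. Let $\beta=\beta_{\varphi,(1-8\varepsilon)n}$ for some test $\varphi$. Then there is a test $\psi(x_1,\dots,x_n)$ with*
$$\mathbb E_1(1-\psi)+\lambda\mathbb E_0\psi\le\mathbb E_1\{1-\beta(\theta)\}+\lambda\beta(0)+8\delta .$$

*Proof.* Set
$$h=1-\varepsilon,\qquad N=\lceil(1-4\varepsilon)n\rceil,\qquad T_k=(1-4\varepsilon)n-hk .$$
Then $T_k>0$ for $k<N$.

*Step I: removing what the data detect outright.* Taking densities with respect to $M_0+M_1$, let
$$S=\{dM_1\le\delta^{-2}dM_0\}.$$
Then $M_0(S^c)\le\delta^2$. If $M_1(S)\le\delta$, the test $\mathbf 1_{S^c}$ has risk at most $2\delta$ and we are done.

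Assume from now on that $M_1(S)>\delta$, and let $\mathbb Q=\mathbb P_1(\,\cdot\mid S)$. The law of the data under $\mathbb Q$ is at most $\delta^{-3}M_0$, so $\Phi_n(0)\le3\log(1/\delta)$.

**Lemma A.3.** *For every $k<N$, we have $\mathbb E_{\mathbb Q}\big\|\mathbb E_{\mathbb Q}(\theta\theta^\intercal\mid\mathcal F_{T_k,k})\big\|\le C/n$.*

*Step II: a regularized risk.* Conditioning on $S$ biases the observations. To compare risks we therefore return to $\mathbb P_1$, and discard a trajectory once $S$ has become unlikely. Let
$$H_k=\mathbb P_1(S\mid\mathcal G_k),\qquad A_k=\Big\{\min_{0\le j\le k}H_j>\delta\Big\}.$$
The events $A_k$ decrease, and $A_k$ depends only on $(P,x_1,\dots,x_k)$. For every nonnegative $\mathcal G_k$-measurable $\zeta$,
$$\mathbb E_1(\zeta\mathbf 1_{A_k})\le\delta^{-1}\mathbb E_1(\zeta H_k)\le\delta^{-1}\mathbb E_{\mathbb Q}\zeta . \tag{A.5}$$
Optional stopping at the first $j$ with $H_j\le\delta$ gives
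$$\mathbb P_1(S\cap A_N^c)\le\delta. \tag{A.6}$$
Define
$$J_k(t)=\min_\chi\big[\mathbb E_1\{\mathbf 1_{A_k}(1-\chi)\}+\mathbb E_0(\lambda\chi+\delta\chi^2)\big], \tag{A.7}$$
where $\chi$ ranges over $\mathcal F_{t,k}$-measurable tests. A minimizer $\chi_{t,k}$ is exhibited in Section B.4. Clearly $0\le J_k\le1$, and $J_k(t)$ is nonincreasing in both $t$ and $k$.

**Lemma A.4.** *For large $n$ and $k\le N$, the function $J_k$ is absolutely continuous. For each $k<N$ there is a measurable $e_k\ge0$ such that*
$$J_{k+1}\le J_k+hJ_k'+e_k\ \ \text{a.e.},\qquad \int_0^\infty e_k\le1,\qquad\int_0^{T_k}e_k\le3\varepsilon\delta .$$

*Step III: the second exchange.* Let $\tau$ be uniform on $[(1-8\varepsilon)n,(1-7\varepsilon)n]$ and independent of the $\Gamma_j$. Lemma A.1, applied to $f_k=-J_k$, gives
$$J_0\big((1-8\varepsilon)n\big)\ge\mathrm EJ_0(\tau)\ge\mathrm EJ_N\big((\tau-h\Gamma_N)_+\big)-\sum_{k<N}\mathrm E\,e_k(\tau-h\Gamma_{k+1}). \tag{A.8}$$

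Given $\Gamma_{k+1}$, the variable $\tau-h\Gamma_{k+1}$ has density at most $1/(\varepsilon n)$. It is at most $T_k$ whenever $\Gamma_{k+1}\ge k+1-\varepsilon n$. By (A.1) and Lemma A.4, the sum in (A.8) is at most
$$n\cdot\frac{3\varepsilon\delta+e^{-\varepsilon^2n/2}}{\varepsilon n}\le4\delta$$
for large $n$.

If $\Gamma_N\ge N-\varepsilon n$, then $h\Gamma_N\ge(1-6\varepsilon)n\ge\tau$. By (A.1), the first term on the right of (A.8) is therefore at least $J_N(0)-\delta$ for large $n$.

Finally, insert $\chi=\varphi(Z_t/t)$ in (A.7) with $k=0$ and $t=(1-8\varepsilon)n$. Combining the three bounds yields
$$J_N(0)\le\mathbb E_1\{1-\beta(\theta)\}+\lambda\beta(0)+6\delta .$$

Take $\psi=\max(\chi_{0,N},\mathbf 1_{S^c})$. By (A.6) and the bound $\lambda M_0(S^c)\le\delta$, its risk is at most $J_N(0)+2\delta$. $\square$

### A.4. Proof of Theorems 2.1 and 3.1

It suffices to prove Theorem 3.1. We apply Proposition A.1 with $\varepsilon/8$ in place of $\varepsilon$ and with $\delta'=\alpha\delta/20$ in place of $\delta$. The dimension condition becomes $\log d\le\varepsilon^2n/256$, and $\beta=\beta_{\varphi,(1-\varepsilon)n}$.

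The classes $\mathcal H_0$ and $\mathcal H_1$ are compact for weak convergence. Indeed, (A.4) gives tightness and continuity of the mean $\theta(P)$, and Fatou's lemma preserves (2.1) in the limit. On their disjoint union define
$$R(P,\psi)=\begin{cases}\mathrm E_P\psi-\alpha,&P\in\mathcal H_0,\\ \beta(\theta(P))-\mathrm E_P\psi,&P\in\mathcal H_1.\end{cases}$$
For a continuous test $\psi$, this is continuous in $P$.

Consider a prior on the union, giving masses $w_0$ and $w_1$ to the two parts. If $\min(w_0,w_1)<\delta'$, a constant test makes the average of $R$ at most $\delta'$. Otherwise, Proposition A.1 with $\lambda=w_0/w_1$ gives a test that makes the average at most $8\delta'$. Continuous tests are dense among tests in $L^1(M_0+M_1)$, so the infimum over continuous tests is also at most $8\delta'$.

We now use the minimax theorem [14]. It permits exchanging a supremum over a compact convex set with an infimum over a convex set, provided the payoff is affine in each argument and continuous in the first. Applied to priors and continuous tests, it gives one test $\psi_1$ with $R(P,\psi_1)\le9\delta'$ for all $P$.

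To cover $|\theta|^2>d$, put $\psi_2=\max(\psi_1,\mathbf 1\{|\bar x|>\sqrt d/2\})$. By (A.4) and Markov's inequality, the added event has null probability at most $4/n$. It has probability at least $1-4K^2/n$ when $|\theta|^2>d$. For large $n$, the test $\psi_2$ thus has size at most $\alpha+10\delta'$ and power at least $\beta(\theta)-9\delta'$ for all $\theta\in\mathcal D$.

The test $\psi=\alpha\psi_2/(\alpha+10\delta')$ has size at most $\alpha$. Its power is at least $\beta(\theta)-9\delta'-10\delta'/\alpha\ge\beta(\theta)-\delta$. $\square$

### A.5. Proof of Theorem 2.2

Hoeffding's lemma [17] gives $P_\theta\in\mathcal P_1(\theta)$. Put $\mu=\sqrt c/2$, so that $\varepsilon=\mu^2/8$. Let
$$q=\lceil e^{cn}\rceil\le p,\qquad s=\big\lceil\sqrt q\,e^{-n\mu^2(1-2\varepsilon)/2}\big\rceil .$$
Let $\Theta_n$ consist of the vectors $\mu\mathbf 1_I$, where $I\subset\{1,\dots,q\}$ and $|I|=s$.

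*The $\pm1$ data.* Let $\ell$ be the likelihood ratio of the uniform mixture over $\Theta_n$ with respect to $P_0^{\otimes n}$. Let $I,I'$ be independent uniform supports. Comparing sampling without and with replacement [17, Theorem 4] gives
$$\mathrm E_{P_0}\ell^2=\mathrm E(1+\mu^2)^{n|I\cap I'|}\le\exp\{s^2(1+\mu^2)^n/q\}.$$
Since $\mu^2\le1/4$, we have $\log(1+\mu^2)\le\mu^2(1-3\varepsilon)$. The exponent is therefore at most $4e^{-\varepsilon n\mu^2}$, which tends to $0$. Hence $\mathrm E_{P_0}|\ell-1|\to0$, which proves the claim about $\psi_n$.

*The Gaussian data.* Let $t=(1-\varepsilon)n$ and $a=\mu\sqrt t$, and let $\bar\Phi$ be the standard normal tail. Count the coordinates $j\le q$ whose observation exceeds $2\mu$. The null mean of the count is $b=q\bar\Phi(2a)\le qe^{-2a^2}$. On $\Theta_n$ its mean is $b+\Delta$, where for large $n$ and a universal $c_1>0$,
$$\Delta=s\{\bar\Phi(a)-\bar\Phi(2a)\}\ge c_1se^{-a^2/2}/a .$$
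In both cases the variance is at most the mean. Moreover,
$$\Delta\ge c_1e^{cn/4}/a\to\infty,\qquad \Delta^2/b\ge c_1^2e^{\varepsilon n\mu^2}/a^2\to\infty .$$
By Chebyshev's inequality, rejecting when the count exceeds $b+\Delta/2$ makes both errors tend to zero. $\square$

### A.6. Proof of Theorem 3.2

For $a\in\mathbb R^d$, let $A(a)$ be the symmetric matrix with zero diagonal and upper-triangular entries $a$.

We use the Hanson–Wright inequality in its exponential moment form [24]. If $z$ has independent, centered, $K$-sub-Gaussian coordinates, there is a constant $C_K$ such that
$$\log\mathrm E\exp(z^\intercal Uz-\mathrm Ez^\intercal Uz)\le C_K\|U\|_F^2\qquad\text{whenever }\|U\|\le1/C_K . \tag{A.9}$$
Under the null we need the sharp constant.

**Lemma A.5.** *For $\varepsilon>0$ and $K\ge1$ there is $r>0$ such that, under Condition 3.2,*
$$\log\mathrm E\exp\Big(\sum_{j<k}a_{jk}x_jx_k\Big)\le(1+\varepsilon/2)\frac{|a|^2}2\qquad\text{whenever }\|A(a)\|\le r .$$

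Let $\mathcal D=\{a:\|A(a)\|\le r\}$. It satisfies Condition 3.1 with radius $r/\sqrt2$. Put $\omega=(1+\varepsilon/2)^{1/2}$ and $y=(x_jx_k)_{j<k}/\omega$.

Under Condition 3.2, Lemma A.5 shows that the law of $y$ lies in $\mathcal P_1(0;\mathcal D)$.

Under Condition 3.3, the mean $\theta/\omega$ of $y$ lies in $\mathcal D$. Apply (A.9) with $U=\Xi^\intercal A(a)\Xi/(2\omega)$, decreasing $r$ if necessary. It shows that the law of $y$ lies in $\mathcal P_{K'}(\theta/\omega;\mathcal D)$, where $K'\ge1$ depends only on $K$.

Since $\log d\le2\log p\le(\varepsilon/2)^2n/256$, Theorem 3.1 applies with $\varepsilon/2$. Its benchmark observes $\theta$ with precision $(1-\varepsilon/2)n/\omega^2\ge(1-\varepsilon)n$. Averaging $\varphi$ over additional Gaussian noise reproduces $\beta_{\varphi,(1-\varepsilon)n}$ at this higher precision, and the theorem follows. $\square$

## B. Assisted Lemmas

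### B.1. Proof of Lemma A.1

Integrating the derivative of $e^{s/h}f_k(s)$ gives
$$f_k(t)=e^{-t/h}f_k(0)+\int_0^th^{-1}e^{-s/h}(f_k+hf_k')(t-s)\,ds .$$
By the hypotheses, this is at most
$$\mathrm Ef_{k+1}\big((t-h\Gamma_1)_+\big)+\mathrm E\,e_k(t-h\Gamma_1).$$
Iterate with independent exponential variables. We use that $((t-a)_+-b)_+=(t-a-b)_+$ for $a,b\ge0$, and that $e_k$ vanishes on $(-\infty,0]$. $\square$

### B.2. Proof of Lemma A.2

Under $\mathbb Q$, the Brownian motion $B$ is independent of $(P,x_1,\dots,x_n)$. Condition on $x_1,\dots,x_k$, and let $\nu$ be the conditional law of $\theta$. The density of $(Z_s)_{s\le t}$ with respect to Wiener measure is
$$\Lambda_t=\int e^{\langle\theta,Z_t\rangle-t|\theta|^2/2}\,\nu(d\theta).$$
Itô's formula gives
$$d\log\Lambda_t=\langle m_{t,k},dZ_t\rangle-\tfrac12|m_{t,k}|^2dt,\qquad dm_{t,k}=\mathrm{Cov}_{t,k}\,(dZ_t-m_{t,k}\,dt).$$
By Lévy's characterization, the innovation $Z_t-\int_0^tm_{s,k}\,ds$ is a Brownian motion under $\mathbb Q$. Since $\theta$ is bounded, the stochastic integrals against it are martingales. Taking expectations and using the chain rule for divergences yields (A.2).

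By the chain rule again, $\Phi_{k+1}(t)-\Phi_k(t)$ is the $\mathbb Q$-average of the divergence between the conditional laws of $x_{k+1}$ given $\mathcal F_{t,k}$ under $\mathbb Q$ and under $\mathbb P_0$. We use the variational inequality
$$\mathrm{KL}(Q_1\|Q_0)\ge\mathrm E_{Q_1}F-\log\mathrm E_{Q_0}e^F . \tag{B.1}$$
It first shows that $x_{k+1}$ is $\mathbb Q$-integrable, because $\Phi_n(0)<\infty$ and $|x_{k+1}|$ has an exponential moment under $\mathbb P_0$.

Now take $F(x)=\langle m_{t,k},x\rangle$. Since $\mathcal D$ is closed and convex, $m_{t,k}\in\mathcal D$. Therefore
$$\Phi_{k+1}(t)-\Phi_k(t)\ge\mathbb E_{\mathbb Q}\langle m_{t,k},x_{k+1}\rangle-\tfrac12V_k(t).$$
Since $\mathbb E_{\mathbb Q}\langle m_{t,k},\theta\rangle=V_k(t)$, this is (A.3). $\square$

### B.3. Proof of Lemma A.3

Let $\kappa_k$ be the $\mathbb Q$-average of $\mathrm{KL}\big(\mathbb Q(x_{k+1}\in\cdot\mid\mathcal G_k)\,\|\,P\big)$. By the chain rule,
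$$\sum_{k<n}\kappa_k\le\mathrm{KL}(\mathbb Q\|\mathbb P_1)\le\log(1/\delta).$$

Apply (B.1) conditionally on $\mathcal G_k$, with $F(x)=\langle u,x-\theta\rangle$ and $u=-\varepsilon K^{-2}m_{t,k}\in\mathcal D$. This gives
$$\mathbb E_{\mathbb Q}\langle m_{t,k},x_{k+1}-\theta\rangle\ge-\tfrac\varepsilon2V_k(t)-K^2\kappa_k/\varepsilon .$$
Define $\Psi_k=\Phi_k+K^2\varepsilon^{-1}\sum_{j<k}\kappa_j$. By Lemma A.2,
$$\Psi_k+h\Psi_k'\le\Psi_{k+1},\qquad 0\le\Psi_k'\le d/2,\qquad\Psi_n(0)\le C .$$

Apply Lemma A.1 to $\Psi_k,\dots,\Psi_n$ at the point $t=T_k+2\varepsilon n=h(n-k)-\varepsilon n$. By (A.1),
$$\Phi_k(T_k+2\varepsilon n)\le C+\tfrac d2\,\mathrm E(t-h\Gamma_{n-k})_+\le C+\tfrac12\,dn\,e^{-\varepsilon^2n/2}\le C .$$
The last step uses $\log d\le\varepsilon^2n/4$. This is the only use of the dimension condition.

By (A.2), $V_k$ is nondecreasing and $\Phi_k'=V_k/2$. Integrating over $[T_k+\varepsilon n,T_k+2\varepsilon n]$ gives
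$$V_k(T_k+\varepsilon n)\le C/n .$$
Integrating the second identity of (A.2) over $[T_k,T_k+\varepsilon n]$ then gives a point $t^*$ in this interval with
$$\mathbb E_{\mathbb Q}\|\mathrm{Cov}_{t^*,k}\|_F^2\le C/n^2 .$$
Consequently,
$$\mathbb E_{\mathbb Q}\big\|\mathbb E_{\mathbb Q}(\theta\theta^\intercal\mid\mathcal F_{t^*,k})\big\|\le V_k(t^*)+\mathbb E_{\mathbb Q}\|\mathrm{Cov}_{t^*,k}\|_F\le C/n .$$
By Jensen's inequality, the same bound holds at the earlier time $T_k$. $\square$

### B.4. Proof of Lemma A.4

*Step I: densities.* By (A.5), the law of $(x_1,\dots,x_k)$ under $\mathbb P_1(\,\cdot\cap A_k)$ has a bounded density with respect to its law under $\mathbb P_0$. Multiply this density by the conditional law of $\theta$ given $x_1,\dots,x_k$ and $A_k$. This gives a finite measure $\nu_k$ that depends on $x_1,\dots,x_k$. Define
$$(L_{t,k},\,v_{t,k},\,W_{t,k})=\int(1,\ \theta,\ \theta\theta^\intercal)\,e^{\langle\theta,Z_t\rangle-t|\theta|^2/2}\,\nu_k(d\theta).$$
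For bounded $\mathcal F_{t,k}$-measurable $\zeta$, we then have
$$\mathbb E_1\{\zeta\mathbf 1_{A_k}(1,\theta,\theta\theta^\intercal)\}=\mathbb E_0\{\zeta\,(L_{t,k},v_{t,k},W_{t,k})\}. \tag{B.2}$$

Under $\mathbb P_0$, these three processes are continuous square-integrable martingales in $t$. Moreover, $dL_{t,k}=\langle v_{t,k},dZ_t\rangle$ and $\mathbb E_0L_{t,k}\le1$. The Cauchy–Schwarz inequality gives $|v_{t,k}|^2\le L_{t,k}\|W_{t,k}\|$.

For $k<N$, let $w$ be a measurable unit top eigenvector of $W_{T_k,k}$. By (B.2), (A.5) and Lemma A.3,
$$\mathbb E_0\|W_{T_k,k}\|=\mathbb E_1\{\mathbf 1_{A_k}\langle w,\theta\rangle^2\}\le\delta^{-1}\mathbb E_{\mathbb Q}\langle w,\theta\rangle^2\le C/n .$$
Doob's inequality for the submartingale $\|W_{t,k}\|$ yields
$$\mathbb P_0\Big(\sup_{t\le T_k}\|W_{t,k}\|\ge n^{-1/2}\Big)\le Cn^{-1/2}. \tag{B.3}$$

*Step II: the derivative in $t$.* Write $[y]_0^1$ for the projection of $y$ onto $[0,1]$. By (B.2), the minimum in (A.7) is attained at
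$$\chi_{t,k}=\Big[\frac{L_{t,k}-\lambda}{2\delta}\Big]_0^1 .$$
Hence $J_k(t)=\mathbb E_0f(L_{t,k})$, where
$$f(y)=\min_{0\le\chi\le1}\{y(1-\chi)+\lambda\chi+\delta\chi^2\}.$$
On $[0,\infty)$ we have $0\le f\le\lambda+\delta$. The derivative $f'$ is bounded and Lipschitz, and $f''=-(2\delta)^{-1}\mathbf 1_{(\lambda,\lambda+2\delta)}$ a.e.

By the Itô–Tanaka and occupation times formulas [26, Chapter VI], Itô's formula holds for functions with a Lipschitz derivative. Thus $J_k$ is absolutely continuous, and for a.e. $t$,
$$-J_k'(t)=\frac1{4\delta}\mathbb E_0\big(|v_{t,k}|^2;\ 0<\chi_{t,k}<1\big). \tag{B.4}$$

Put $\eta=\varepsilon\delta$, and define
$$G_{t,k}=\{\eta\le\chi_{t,k}\le1-\eta,\ \|W_{t,k}\|<n^{-1/2}\},$$
$$e_k(t)=\frac1{4\delta}\mathbb E_0\big(|v_{t,k}|^2;\ \{0<\chi_{t,k}<1\}\setminus G_{t,k}\big).$$
Then $\int_0^\infty e_k\le J_k(0)\le1$.

*Step III: one more observation.* Fix $t$ and $k<N$, and drop these subscripts. Let
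$$u=\frac{v}{2\delta}\mathbf 1_G,\qquad\xi=\langle u,x_{k+1}\rangle,\qquad\chi^+=[\chi+\xi]_0^1 .$$
On $G$ we have $L\le\lambda+2\delta$ and $|v|^2\le L\|W\|$. Hence $|u|\le Cn^{-1/4}$. We also have
$$(\chi^+)^2\le(\chi+\xi)^2,\qquad|\chi^+-\chi-\xi|\le(|\xi|-\eta)_+ .$$
Insert $\chi^+$ in the definition of $J_{k+1}(t)$, and use $A_{k+1}\subset A_k$. This gives
$$J_{k+1}(t)-J_k(t)\le-\mathbb E_1(\mathbf 1_{A_k}\xi)+\mathbb E_0\{(\lambda+2\delta\chi)\xi+\delta\xi^2\}+\mathcal R,$$
where
$$\mathcal R=\mathbb E_1\{\mathbf 1_{A_k}(|\xi|-\eta)_+\}+\lambda\,\mathbb E_0(|\xi|-\eta)_+ .$$

Conditioning on $\mathcal G_k$ and using (B.2), we find
$$\mathbb E_1(\mathbf 1_{A_k}\xi)=\mathbb E_0\langle u,v\rangle=2\delta\,\mathbb E_0|u|^2 .$$
Under $\mathbb P_0$, the variable $\xi$ has conditional mean zero and conditional variance at most $|u|^2$. The first two terms therefore sum to at most $-\delta\,\mathbb E_0|u|^2$.

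To bound $\mathcal R$, split $\xi=\langle u,\theta\rangle+\langle u,x_{k+1}-\theta\rangle$. This gives
$$(|\xi|-\eta)_+\le\eta^{-1}\langle u,\theta\rangle^2+4\eta^{-2}|\langle u,x_{k+1}-\theta\rangle|^3 ,$$
with $\theta=0$ under $\mathbb P_0$. By (A.4) and (B.2),
$$\mathcal R\le C\,\mathbb E_0\{u^\intercal Wu+(L+1)|u|^3\}\le Cn^{-1/4}\,\mathbb E_0|u|^2 .$$
For large $n$ this is at most $\varepsilon\delta\,\mathbb E_0|u|^2$.

By (B.4), $\delta\,\mathbb E_0|u|^2=-J_k'(t)-e_k(t)$ for a.e. $t$. Hence
$$J_{k+1}\le J_k+h(J_k'+e_k)\le J_k+hJ_k'+e_k\qquad\text{a.e.}$$

*Step IV: the error term.* We bound the two contributions to $\int_0^{T_k}e_k$ separately.

First suppose that $\chi_{t,k}\in(0,\eta)\cup(1-\eta,1)$. This means that $L_{t,k}$ lies in a set $I\subset(0,\infty)$ of length $|I|=4\delta\eta$. Let $F(0)=F'(0)=0$ and $F''=\mathbf 1_I$, so that $0\le F(y)\le|I|y$ for $y\ge0$. Itô's formula gives
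$$\frac1{4\delta}\mathbb E_0\int_0^{T_k}|v_{t,k}|^2\mathbf 1_I(L_{t,k})\,dt\le\frac1{2\delta}\mathbb E_0F(L_{T_k,k})\le2\eta .$$

Next, let $\sigma$ be the first time at which $\|W_{t,k}\|\ge n^{-1/2}$. The remaining contribution comes from times $t\ge\sigma$. By Itô's formula and (B.3), it is at most
$$\mathbb E_0\{f(L_{\sigma\wedge T_k,k})-f(L_{T_k,k})\}\le(\lambda+\delta)\,\mathbb P_0(\sigma\le T_k)\le Cn^{-1/2}.$$

For large $n$, the total is at most $3\eta=3\varepsilon\delta$. $\square$

### B.5. Proof of Lemma A.5

Besides (A.9), we use two standard facts.

(i) If $x$ has independent, centered, $K$-sub-Gaussian coordinates, then $\mathrm EF(x)\le\mathrm EF(C_Kg)$ for every nonnegative convex $F$. For one coordinate, this follows by comparing $\mathrm E(\pm x_j-s)_+$ with $\mathrm E(C_Kg_j-s)_+$ for $s\ge0$, using the sub-Gaussian tail bound. The coordinates are then replaced one at a time.

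(ii) If $f$ is $\ell$-Lipschitz and $0\le s\le1/(4\ell^2)$, then $\log\mathrm Ee^{sf(g)^2}\le2s\,\mathrm Ef(g)^2$. This is a consequence of the Gaussian logarithmic Sobolev inequality [2].

Fix $\eta\in(0,1/6)$ and put $\lambda=1/(1-3\eta)$. Let $\Lambda_j(s)=\log\mathrm Ee^{sx_j}$. Use a Taylor expansion for $|s|\le2c$ and the sub-Gaussian bound for $|s|>2c$. For a suitable $c=c(\eta,K)>0$, this gives
$$\Lambda_j(s)\le\tfrac12(1+\eta)s^2+2K^2(|s|-c)_+^2\qquad\text{for all }s. \tag{B.5}$$

Write $A=A(a)$ and $b=\lceil\eta^{-2}\rceil$. Averaging over random assignments shows that the coordinates can be split into $b$ ordered groups such that pairs within a group contribute at most $\eta^2|a|^2$ to $|a|^2$.

Let $A_0$ be the block-diagonal part of $A$, and let $A_1$ be its strictly lower block-triangular part. Then
$$\|A_0\|\le r,\qquad\|A_0\|_F^2\le2\eta^2|a|^2,\qquad\|A_1\|\le br,\qquad\|A_1\|_F\le|a| .$$
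Every row of $A_1$ has norm at most $r$.

Put $y=A_1x$. Each $y_j$ depends only on coordinates in earlier groups. Conditioning group by group therefore gives $\mathrm Ee^{Y}=1$, where
$$Y=\lambda\langle x,y\rangle-\sum_j\Lambda_j(\lambda y_j).$$
Let $f(x)$ be the Euclidean distance from $\lambda A_1x$ to the cube $[-c,c]^p$. By (B.5),
$$\sum_{j<k}a_{jk}x_jx_k=\langle x,y\rangle+\tfrac12x^\intercal A_0x\le(1-3\eta)Y+Y_1+Y_2+Y_3,$$
where
$$Y_1=\tfrac12\lambda(1+\eta)|A_1x|^2,\qquad Y_2=\tfrac12x^\intercal A_0x,\qquad Y_3=2K^2f(x)^2 .$$
Hölder's inequality with weights $(1-3\eta,\eta,\eta,\eta)$ bounds the logarithm in the lemma by $\eta\sum_{i=1}^3\log\mathrm Ee^{Y_i/\eta}$.

Take $r$ small in terms of $\eta$ and $K$. We have $\mathrm E|A_1x|^2\le|a|^2$ and $\mathrm Ex^\intercal A_0x=0$. Thus (A.9) gives
$$\eta\log\mathrm Ee^{Y_1/\eta}\le\tfrac12\lambda(1+\eta)|a|^2+C_{\eta,K}r^2|a|^2,\qquad \eta\log\mathrm Ee^{Y_2/\eta}\le C_K\eta|a|^2 .$$

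The function $f$ is nonnegative, convex and $\lambda br$-Lipschitz. It also satisfies $f(x)^2\le c^{-2}\lambda^4\sum_j(A_1x)_j^4$. By (i) and (ii),
$$\eta\log\mathrm Ee^{Y_3/\eta}\le4K^2\,\mathrm Ef(C_Kg)^2\le C_{\eta,K}\sum_j\mathrm E(A_1g)_j^4\le C_{\eta,K}r^2|a|^2 .$$

Choosing first $\eta$ and then $r$ small enough proves the lemma. $\square$
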